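# Quadratic convergence of a nonmonotone Newton–GMRES algorithm to nonisolated solutions under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Chu proved global convergence of a nonmonotone Newton–GMRES algorithm, with a quadratic rate at nonsingular solutions. We change the way the step is selected and replace nonsingularity by a local error bound. If the initial level set is compact and some limit point is a solution satisfying this bound, the whole sequence converges. If the Jacobian is locally Lipschitz, the rate is Q-quadratic. The rate holds without preconditioning when the limiting Jacobian has index at most one, and for every index under either of two preconditioning rules, one of which uses no transposes. We also extend the local theory of ordinary restarted Newton–GMRES to such solutions, under a nonstagnation condition and a lower bound on the forcing terms. Neither condition can be dropped.

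## 1. Introduction

The steady states of a dynamical system with a continuous symmetry or a conserved quantity typically come in families, along which the Jacobian is singular. For large problems a standard solver is Newton's method with GMRES [15] as the inner iteration, since it needs only Jacobian–vector products. Its rate theory [3, 8] assumes a nonsingular Jacobian. Side conditions can remove the singularity, but they require knowledge of the family. Our purpose is to obtain quadratic convergence without them.

We consider a general system

$$K(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$

where $K:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with Jacobian $J$ and solution set $S$. Algorithm NINA of Xiao and Chu [17] combines GMRES with the nonmonotone line search of Grippo, Lampariello and Lucidi [11]. On a compact level set its limit points are stationary for $f=\frac12\|K\|^2$. For sufficiently smooth $K$, convergence to a solution $x^*$ is quadratic if $J^*=J(x^*)$ is nonsingular. We assume instead the *local error bound*

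$$\operatorname{dist}(x,S)\le\lambda\|K(x)\|\quad\text{for all $x$ near $x^*\in S$},\tag{2}$$

with some $\lambda\ge1$. It follows from nonsingularity, but allows a continuum of solutions.

Fast convergence under (2) is known for other methods. Levenberg–Marquardt methods converge quadratically [18, 7], and have also been studied under Hölder bounds [16]. They need products with $J^T$, which cost $n$ products with $J$ when no adjoint is available. Zeng's iteration [19] needs the rank of $J^*$ and a low-rank approximation of each Jacobian. The shifted Newton methods of Zhou and Toh [20] and of Lee and Wright [13] rely on monotonicity. The closest result for an unregularized Krylov solver is due to Rebjock and Boumal [14]. They show that trust regions with truncated conjugate gradients attain any prescribed order below two at nonisolated minima satisfying the Polyak–Łojasiewicz inequality. In that setting $J^*$ is symmetric positive semidefinite. We know of no corresponding theorem for Newton–GMRES.

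For linear systems, Brown and Walker [4] showed that GMRES solves a consistent singular system whose matrix has index one. Perturbed and nearly singular systems are studied in [5, 10], and regularization by stopping the inner iteration early appears in [12]. Near $S$, the Newton equation may be inconsistent, or its solution may be arbitrarily long. Our key estimate, Lemma 3.2, shows that in the index-one case GMRES meets neither difficulty before it has produced a quadratically accurate step.

Section 2 describes an algorithm that recovers this step. Section 3 proves its global convergence on compact level sets and the main result, Theorem 3.3. Under (2) and local Lipschitz continuity of $J$, convergence is Q-quadratic, eventually with at most $\operatorname{rank}J^*+1$ GMRES steps per iteration. Without preconditioning we require

$$\operatorname{rank}\,(J^*)^2=\operatorname{rank}J^*,\tag{3}$$

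that is, index at most one. This covers nonsingular, symmetric and monotone $J^*$, and every $J^*$ whose zero eigenvalue is semisimple. Two preconditioning rules remove (3) altogether. Section 4 contains examples that delimit the results.

Norms are Euclidean and arithmetic is exact. We write $g=\nabla f=J^TK$, and a subscript $k$ denotes evaluation at $x_k$.

## 2. The algorithm

NINA runs GMRES to a tolerance of order $\|K_k\|^2$ and discards the result if it is too long. Near a nonisolated solution this can happen at every iteration, although an earlier GMRES iterate was an excellent step (Problem 4.1). This is a severe form of the oversolving discussed by Eisenstat and Walker [9].

We keep the tolerance of NINA but return the best iterate encountered, as measured by

$$\varphi(z)=\|K(x_k+z)\|+c\|z\|^2 .$$

We also stop GMRES when its least-squares problem becomes ill conditioned, as suggested in [4].

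GMRES is applied to $J_kQ_k$, where the right preconditioner follows one of three rules.

- **(P1)** $Q_k=I$.
- **(P2)** $Q_k=J_k^T$.
- **(P3)** $Q_k=Z_i$, where $Z_0=I,Z_1,Z_2,\dots$ is a dense sequence in $\mathbb R^{n\times n}$. The counter $i$ starts at $0$ and increases by one after each iteration whose trial value $\varphi_k$ exceeds $(i+1)\|K_k\|^2$.

Independent Gaussian matrices form a dense sequence almost surely. Random preconditioning is a known way to remove nilpotent blocks in exact linear algebra [6].

**ALGORITHM 1**

**Data:** $x_0\in\mathbb R^n$; an integer $mm\ge0$; $\gamma\in(0,\frac12)$, $\sigma\in(0,1)$; $0<C_1\le1\le C_2$.

**Step 1.** Set $k=0$ and $m(0)=0$.

**Step 2.** If $K_k=0$, stop. Otherwise obtain $\hat z_k$ and $\varphi_k=\varphi(\hat z_k)$ from Algorithm 2.

**Step 3.** If $\varphi_k\le\frac12\|K_k\|$, set $x_{k+1}=x_k+\hat z_k$ and $m(k+1)=0$, increase $k$, and go to Step 2.

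**Step 4.** If $g_k=0$, stop. Otherwise choose $d_k$ with

$$g_k^Td_k\le-C_1\|g_k\|^2,\qquad\|d_k\|\le C_2\|g_k\|.\tag{4}$$

**Step 5.** Let $\alpha_k$ be the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le W_k+\gamma\alpha g_k^Td_k,\qquad W_k=\max_{0\le j\le m(k)}f_{k-j}.\tag{5}$$

Set $x_{k+1}=x_k+\alpha_kd_k$ and $m(k+1)=\min\{m(k)+1,mm\}$, increase $k$, and go to Step 2.

REMARK 2.1. In Step 4 one may use the last GMRES iterate if it satisfies (4), and $-g_k$ otherwise. The finitely many relaxed Newton steps with which NINA begins can be taken first, their outcome being called $x_0$.

For a matrix $A$ and a vector $b\neq0$, put $\mathcal K_0=\{0\}$, $\mathcal K_j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$, and

$$\rho_j=\min_{y\in\mathcal K_j}\|b-Ay\|,\qquad s_j=\min_{v\in\mathcal K_j,\ \|v\|=1}\|Av\|.$$

The number $s_j$ is the least singular value of the Hessenberg matrix formed by the Arnoldi process. If $s_j>0$, the GMRES iterate $y_j$ attaining $\rho_j$ is unique. Since $Ay_j$ is an orthogonal projection of $b$,

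$$\|y_j\|\le\|b\|/s_j.\tag{6}$$

**ALGORITHM 2 (GMRES with selection)**

**Data:** $A=J_kQ_k$, $b=-K_k$; $C\in(0,\frac12)$, $c>0$.

**Step 1.** Set $j=1$ and $\hat z=0$.

**Step 2.** Perform the $j$th Arnoldi step. If $s_j^2\le c\|b\|$, return $\hat z$.

**Step 3.** Compute $y_j$. If $\varphi(Q_ky_j)<\varphi(\hat z)$, set $\hat z=Q_ky_j$.

**Step 4.** If $\rho_j\le C\min\{\|b\|,\|b\|^2\}$, return $\hat z$. Otherwise increase $j$ and go to Step 2.

If $\mathcal K_j$ is invariant under $A$, then $s_j=0$ or $\rho_j=0$. Hence Algorithm 2 is well defined and ends within $n$ steps. Each step costs one product with $A$ and at most one evaluation of $K$.

## 3. Convergence analysis

We treat global convergence first and the rate afterwards.

Given $x^*\in S$, put $R=\operatorname{range}J^*$ and $r=\dim R$. Let $\omega$ be a concave nondecreasing modulus of continuity of $J$ on a ball about $x^*$, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$. Then $\omega(at)\le a\omega(t)$ for $a\ge1$. If $J$ is Lipschitz near $x^*$, we take $\omega(t)=Lt$.

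The first lemma collects standard consequences of (2). Part (ii) is related to the constant rank theorem of Behling and Iusem [1].

LEMMA 3.1. *Assume (2). For $x\notin S$, let $z$ be a nearest point of $S$, and put $t=\|K(x)\|$ and $R_z=\operatorname{range}J(z)$. If $x$ is close enough to $x^*$, then*

(i) *$\|J(x)-J(z)\|\le\lambda\omega(t)$ and $\operatorname{dist}(K(x),R_z)\le\lambda^2\omega(t)t$;*

(ii) *$\operatorname{dist}(v,R)\le\lambda\|J(z)-J^*\|\,\|v\|$ for all $v\in R_z$, and $\dim R_z\le r$;*

(iii) *$\|g(x)\|\ge t/(2\lambda)$.*

PROOF. We have $\|x-z\|\le\lambda t$, and $z\to x^*$ as $x\to x^*$. Integration along the segment from $z$ to $x$ shows that both $J(z)(x-z)$ and $J(x)(x-z)$ lie within $\lambda^2\omega(t)t$ of $K(x)$. This gives (i). It also gives (iii), since for small $t$

$$\lambda t\|g(x)\|\ge K(x)^TJ(x)(x-z)\ge t^2/2 .$$

For (ii), let $u\perp\ker J(z)$, and for small $h>0$ let $z_h$ be a point of $S$ nearest to $z+hu$. The vectors $(z_h-z)/h$ are bounded by $2\|u\|$. Any cluster point $w$ as $h\to0$ lies in $\ker J(z)$, because $K(z_h)=K(z)=0$. Applying (2) at $z+hu$ and dividing by $h$ gives

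$$\|u\|\le\|u-w\|\le\lambda\|J(z)u\|.$$

Every $v\in R_z$ equals $J(z)u$ for such a $u$, and then $\|v-J^*u\|\le\lambda\|J(z)-J^*\|\,\|v\|$. Once $\lambda\|J(z)-J^*\|<1$, orthogonal projection onto $R$ is injective on $R_z$, so $\dim R_z\le r$. ∎

Parts (a)–(c) of the next theorem are the conclusions of [17, Theorem 3.1], and their proof follows [11]. Part (d) is the usual capture argument under a gradient inequality.

THEOREM 3.1. *Assume that $\Omega_0=\{x:f(x)\le f(x_0)\}$ is compact and that Algorithm 1 generates an infinite sequence. Then*

(a) *every limit point is stationary for $f$;*

(b) *no limit point is a local maximum of $f$;*

(c) *the sequence converges if $\Omega_0$ contains finitely many stationary points;*

(d) *if a limit point $x^*$ is a solution at which (2) holds, then $x_k\to x^*$.*

PROOF. Define $W_k$ by (5) for every $k$. Both kinds of step give $f_{k+1}<W_k$. Thus the iterates stay in $\Omega_0$, the sequence $W_k$ is nonincreasing, and $W_{k+mm+1}<W_k$. Let $W_\infty$ be its limit.

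By (4) and the mean value theorem, a step length $\alpha$ satisfies (5) whenever

$$\|g(x')-g_k\|\le(1-\gamma)\frac{C_1}{C_2}\|g_k\|\quad\text{for all }x'\in[x_k,x_k+\alpha d_k].\tag{7}$$

Suppose first that Step 3 accepts infinitely often. Each acceptance gives $W_{k+1}\le W_k/4$, so $f_k\to W_\infty=0$. This proves (a), and (b) follows because $f_k>0$. Accepted trial steps satisfy $\|\hat z_k\|^2\le\|K_k\|/(2c)$, so together with (4) we get $x_{k+1}-x_k\to0$.

Suppose instead that Step 3 accepts finitely often. For large $k$,

$$W_k-f_{k+1}\ge\gamma C_1\alpha_k\|g_k\|^2\ge\gamma C_1C_2^{-2}\|x_{k+1}-x_k\|^2.\tag{8}$$

Choose $l(k)\in[k-mm,k]$ with $f_{l(k)}=W_k$. By (8), uniform continuity of $f$ on $\Omega_0$, and induction on $j$, we have $f_{l(k)-j}\to W_\infty$ for each fixed $j\ge0$. Since $0\le l(k+mm)-k\le mm$, it follows that $f_k\to W_\infty$. Hence $\alpha_k\|g_k\|^2\to0$ and $x_{k+1}-x_k\to0$.

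Near a nonstationary point, (7) bounds $\alpha_k$ away from zero, which proves (a). Every limit point has value $W_\infty$ and is approached by points $x_{l(k+mm)}$ with larger values, which proves (b).

In both cases the steps tend to zero, so the set of limit points is connected. This gives (c).

For (d), we have $W_\infty=f(x^*)=0$. Let $M$ bound $\|J\|$ near $x^*$, and consider a line search from $x_k$ close to $x^*$. By Lemma 3.1(iii), the left side of (7) is at most

$$M^2\alpha\|d_k\|+\omega(\|d_k\|)\|K_k\|\le\bigl(M^2C_2\alpha+2\lambda\omega(\|d_k\|)\bigr)\|g_k\|.$$

So $\alpha_k$ is bounded away from zero, and $f_{k+1}\le W_k-a_1f_k$ for a constant $a_1>0$. Since $\|d_k\|=O(\|K_k\|)$, we also have $f_{k+1}\le a_2f_k$ for a constant $a_2>0$. Therefore $f_{k+1}\le W_k/(1+a_1/a_2)$.

Including the steps accepted in Step 3, we obtain a ball $U$ about $x^*$ and $\theta<1$ such that $x_k\in U$ implies

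$$f_{k+1}\le\theta W_k,\qquad\|x_{k+1}-x_k\|=O(W_k^{1/4}).$$

While the iterates stay in $U$, the reference value falls by the factor $\theta$ every $mm+1$ iterations. The distance travelled from $x_k$ is then $O(W_k^{1/4})$. If $k$ is large and $x_k$ is close enough to $x^*$, the sequence therefore never leaves $U$ and has finite length. Its limit is $x^*$. ∎

We now turn to the rate. The following lemma concerns linear systems only. Its constants do not involve the dimension or the number of steps.

LEMMA 3.2. *Let $\mathcal R$ be a subspace containing the range of a matrix $B$. Suppose that $\mu>0$, $\chi\ge1$, $\epsilon\ge0$ and $b\ne0$ satisfy*

$$\|Bv\|\ge\mu\|v\|\ \ (v\in\mathcal R),\qquad\|B\|\le\chi\mu,\qquad\|A-B\|\le\epsilon\mu,\qquad\operatorname{dist}(b,\mathcal R)\le\epsilon\|b\|.$$

*If the GMRES residual for $Ay=b$ satisfies $\rho_{j-1}>14\chi\epsilon\|b\|$, then $s_j\ge\mu/2$ and $j=\dim\mathcal K_j\le\dim\mathcal R$.*

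PROOF. Take $\|b\|=1$ and write $\rho=\rho_{j-1}\le1$. The residuals are nonincreasing, so by induction we may assume that $\dim\mathcal K_{j-1}=j-1$ and $\|Av'\|\ge\frac\mu2\|v'\|$ on $\mathcal K_{j-1}$. Both are trivial for $j=1$.

Write a unit vector $v\in\mathcal K_j$ as

$$v=\xi b+Av',\qquad\xi\in\mathbb R,\quad v'\in\mathcal K_{j-1}.$$

The distance from $b$ to $A\mathcal K_{j-1}$ is $\rho$, so $|\xi|\le1/\rho$. For the same reason, if $Av'\ne0$, the sine of the angle between $Av'$ and $b$ is at least $\rho$. The distance from $Av'$ to the line spanned by $b$ is at most $\|v\|=1$. Hence $\|Av'\|\le1/\rho$, and $\|v'\|\le2/(\mu\rho)$.

Let $P$ be the orthogonal projector onto $\mathcal R^\perp$. Since $PB=0$,

$$\|Pv\|\le|\xi|\,\|Pb\|+\|A-B\|\,\|v'\|\le3\epsilon/\rho.\tag{9}$$

Consequently

$$\|Av\|\ge\mu(1-\|Pv\|)-\chi\mu\|Pv\|-\epsilon\mu\ge\mu\Bigl(1-\frac{7\chi\epsilon}{\rho}\Bigr)\ge\frac\mu2 .$$

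By (9), $\|Pv\|<1$. Thus $\mathcal K_j\cap\mathcal R^\perp=\{0\}$ and $\dim\mathcal K_j\le\dim\mathcal R$. Finally, if $\mathcal K_j=\mathcal K_{j-1}$, then $A$ maps this space bijectively onto itself. That would force $\rho=0$, so $\dim\mathcal K_j=j$. ∎

Call $Q$ *admissible* if $J^*Q$ is injective on $R$. The identity is admissible exactly when (3) holds, and $(J^*)^T$ is always admissible. Admissibility is the nonvanishing of a determinant that is polynomial in $Q$, so almost every $Q$ is admissible.

To cover GMRES($\ell$), which restarts after every $\ell$ steps, call $Q$ *$\ell$-admissible* if $\rho_\ell<\|b\|$ for the matrix $J^*Q$ and every nonzero $b\in R$. This implies admissibility, since GMRES makes no progress when $J^*Qb=0$. Conversely, an admissible $Q$ makes $J^*Q$ a bijection of $R$, and so is $\ell$-admissible for $\ell\ge r$. Unrestarted GMRES is the case $\ell=n$.

If $Q^*$ is $\ell$-admissible, there are $q<1$ and $\tau>0$ such that

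$$\rho_\ell\le q\|b\|\quad\text{whenever }\|A-J^*Q^*\|\le\tau\text{ and }\operatorname{dist}(b,R)\le\tau\|b\|.\tag{10}$$

Indeed, each unit $b\in R$ has a polynomial $p$ of degree at most $\ell$ with $p(0)=1$ and $\|p(J^*Q^*)b\|<1$. This inequality persists, with a margin, for nearby matrices and vectors. Finitely many such neighbourhoods cover the unit sphere of $R$.

LEMMA 3.3. *Assume (2), and let $Q^*$ be $\ell$-admissible. There are constants $C_*,M_*\ge1$ with the following property. Let $x\notin S$ and $Q$ be close enough to $x^*$ and $Q^*$, put $t=\|K(x)\|$, and let $C_*\omega(t)\le\eta<1$. Then GMRES($\ell$) for $J(x)Qy=-K(x)$, started at zero, reaches a residual at most $\eta t$. For the first such iterate $y$, the step $d=Qy$ satisfies*

$$\|d\|\le M_*t,\qquad\|K(x+d)\|\le\bigl(\eta+M_*\omega(t)\bigr)t.\tag{11}$$

*Up to and including this iterate, every $s_j$ is at least $1/M_*$.*

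PROOF. Take $z$ as in Lemma 3.1, and put $A=J(x)Q$, $B=J(z)Q$, $b=-K(x)$ and $\mathcal R=R_z$. The matrix $J^*Q^*$ is injective on $R$. By Lemma 3.1(ii) and continuity, the first two hypotheses of Lemma 3.2 hold with fixed $\mu$ and $\chi$. By Lemma 3.1(i), the other two hold with $\epsilon=O(\omega(t))$.

Put $\epsilon'=3\epsilon/(1-q)$, and choose $C_*$ so that

$$C_*\omega(t)\ge\max\{14\chi,\,2/\tau\}\,\epsilon' .$$

Let $y^{(i)}$ be the iterate at the start of cycle $i\ge0$, and let $b_i=b-Ay^{(i)}$. We show by induction that every cycle that is started satisfies

$$\|b_i\|\le q^it,\qquad\|y^{(i)}\|\le\frac{2t}{\mu}\sum_{h<i}q^h.\tag{12}$$

This is clear for $i=0$. Given (12), the inclusion $By^{(i)}\in\mathcal R$ yields

$$\operatorname{dist}(b_i,\mathcal R)\le\epsilon t+\epsilon\mu\|y^{(i)}\|\le\epsilon't .$$

Apply Lemma 3.2 to $A$ and $b_i$, with $\epsilon_i=\epsilon't/\|b_i\|\ge\epsilon$ in place of $\epsilon$. Step $j$ of the cycle is performed only if

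$$\rho_{j-1}>\eta t\ge14\chi\epsilon_i\|b_i\|.$$

Hence $s_j\ge\mu/2$ throughout the cycle. By (6), the cycle changes the iterate by at most $2\|b_i\|/\mu$.

Moreover $\epsilon_i\le\epsilon'/\eta\le\tau/2$, so Lemma 3.1(ii) gives $\operatorname{dist}(b_i,R)\le\tau\|b_i\|$ for $x$ near $x^*$. By (10), the cycle either meets the tolerance or ends with $\|b_{i+1}\|\le q\|b_i\|$. This proves (12).

The process therefore terminates, with $\|y\|\le2t/(\mu(1-q))$. Finally $\|K(x+d)\|\le\eta t+\omega(\|d\|)\|d\|$, and the assertions follow for large enough $M_*$. ∎

Our first consequence concerns ordinary Newton–GMRES, with no modification. It extends the rates of Dembo, Eisenstat and Steihaug [8] to nonisolated solutions.

THEOREM 3.2. *Assume (2), let $Q$ be $\ell$-admissible, and let $0<\bar\eta<1$. Set $x_{k+1}=x_k+Qy$, where $y$ is the first iterate of GMRES($\ell$), started at zero, with $\|K_k+J_kQy\|\le\eta_k\|K_k\|$. Suppose that*

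$$C_*\omega(\|K_k\|)\le\eta_k\le\bar\eta.\tag{13}$$

*If $x_0$ is close enough to $x^*$, the iteration is well defined. It terminates at a solution or converges to a solution $x_\infty$, with*

$$\|x_{k+1}-x_\infty\|=O(\eta_k\|x_k-x_\infty\|).$$

*In particular, if $J$ is Lipschitz near $x^*$, the choice $\eta_k=\|K_k\|^\theta$ gives Q-order at least $1+\theta$ for every $\theta\in(0,1)$. The choice $\eta_k=C'\|K_k\|$ gives Q-quadratic convergence if $C'\ge C_*L$.*

PROOF. Put $t_k=\|K_k\|$. Near $x^*$, (11) gives $t_{k+1}\le\frac12(1+\bar\eta)t_k$ and $\|x_{k+1}-x_k\|\le M_*t_k$. The total displacement is $O(t_0)$, so the iterates remain where Lemma 3.3 applies. They converge to a solution $x_\infty$, and $\|x_k-x_\infty\|=O(t_k)$. Conversely, $t_k=O(\|x_k-x_\infty\|)$. By (11) and (13), $t_{k+1}=O(\eta_kt_k)$. ∎

The constant $C_*$ is unknown in practice. The selection in Algorithm 2 removes the need to know it.

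THEOREM 3.3 (Main theorem). *Let the assumptions of Theorem 3.1 hold, and let some limit point $x^*$ be a solution satisfying (2). Under (P1), assume also (3). Under (P3), assume also that $J$ is Lipschitz near $x^*$. Then $x_k\to x^*$, Step 3 of Algorithm 1 accepts for all large $k$, and*

$$\|K_{k+1}\|=O\bigl(\omega(\|K_k\|)\,\|K_k\|\bigr).$$

*If $J$ is Lipschitz near $x^*$, then*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2),$$

*and for all large $k$ Algorithm 2 performs at most $r+1$ Arnoldi steps. These conclusions hold for every permitted choice of the parameters.*

PROOF. Convergence follows from Theorem 3.1(d). Put $t_k=\|K_k\|$. We claim that for every admissible $Q^*$ there is a constant $\Theta$ such that

$$\varphi_k\le\Theta\,\omega(t_k)t_k\quad\text{whenever $k$ is large and $Q_k$ is close to $Q^*$}.\tag{14}$$

Apply Lemma 3.3 with $\ell=n$ and $\eta=C_*\omega(t_k)$, and let $j^*$ be the first index with $\rho_{j^*}\le\eta t_k$. For $j\le j^*$ we have $s_j\ge1/M_*$, so Step 2 of Algorithm 2 does not return when $t_k$ is small. For $j<j^*$ we have $\rho_j>\eta t_k\ge t_k^2$, so Step 4 does not return either. The iterate $y_{j^*}$ is therefore examined, and (11) gives

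$$\varphi_k\le(C_*+M_*)\,\omega(t_k)t_k+cM_*^2t_k^2 .$$

This proves (14).

Under (P1) take $Q^*=I$, and under (P2) take $Q^*=(J^*)^T$. In both cases (14) applies to all large $k$.

Under (P3), suppose that the counter is unbounded. Then each value $i$ is abandoned at some iteration $k\ge i$, at which $Q_k=Z_i$ and $\varphi_k>(i+1)t_k^2$. Fix an admissible $Q^*$. By density, a subsequence of the $Z_i$ converges to $Q^*$, and along it (14) gives $\varphi_k\le\Theta Lt_k^2$. This is a contradiction. Hence the counter is eventually constant, and the rule itself gives $\varphi_k=O(t_k^2)$.

In every case $\varphi_k=O(\omega(t_k)t_k)$. Thus Step 3 eventually accepts, and

$$t_{k+1}+c\|x_{k+1}-x_k\|^2=\varphi_k=O(\omega(t_k)t_k).$$

Now let $J$ be Lipschitz near $x^*$. Then $t_{k+1}=O(t_k^2)$ and $\|x_{k+1}-x_k\|=O(t_k)$. Summing the later steps gives

$$\|x_{k+1}-x^*\|=O(t_{k+1})=O(t_k^2)=O(\|x_k-x^*\|^2).$$

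Finally, suppose that Algorithm 2 reaches $j=r+1$, and let $z$ be a solution nearest to $x_k$. By Lemma 3.1(ii), $J(z)Q_k$ has rank at most $r$, so it annihilates a unit vector of $\mathcal K_{r+1}$. The matrices $Q_k$ are bounded, so Lemma 3.1(i) gives $s_{r+1}=O(t_k)$. For large $k$, Step 2 therefore returns. ∎

Under (P1) and (P3), transposes are thus used only finitely often. When $r$ is large, the work is governed by the behaviour of GMRES on the nonsingular restriction of $J^*$ to $R$.

THEOREM 3.4. *In Theorem 3.3, use (P1) and let $J$ be Lipschitz near $x^*$. Suppose that $\rho_\ell<\frac12\|b\|$ for the matrix $J^*$ and every nonzero $b\in R$. Then for large $k$ Algorithm 2 performs at most $2\ell\log_2(1/\|K_k\|)$ Arnoldi steps. As $\varepsilon\to0$, the total number needed to reach $\|K_k\|\le\varepsilon$ is at most $6\ell\log_2(1/\varepsilon)+O(1)$, where the last term depends on the run but not on $\varepsilon$.*

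PROOF. The argument for (10) now gives $q\le\frac12$. Put $A=J_k$ and $t=\|K_k\|<1$. Suppose that step $j=i\ell+1$ is completed without a return, so that $s_j^2>ct$ and $\rho_j>Ct^2$.

Every $u\in\mathcal K_j$ satisfies $\|u\|\le\|Au\|/\sqrt{ct}$. By Lemma 3.1(i),

$$\operatorname{dist}(Au,R_z)=O(t\|u\|)=O(\sqrt t\,\|Au\|).$$

By Lemma 3.1(ii), (10) therefore applies to the right-hand side $Au$ when $k$ is large.

Start from $u_0=-K_k$. For $h<i$, use (10) to choose a polynomial $p_h$ of degree at most $\ell$ with $p_h(0)=1$ and $\|p_h(A)Au_h\|\le\frac12\|Au_h\|$, and set $u_{h+1}=p_h(A)u_h$. All these vectors lie in $\mathcal K_j$, and $u_i$ is the residual of some vector of $\mathcal K_{j-1}$. Hence

$$Ct^2<\rho_j\le\|u_i\|\le\frac{\|Au_i\|}{\sqrt{ct}}\le\frac{2^{-i}\|A\|\,t}{\sqrt{ct}} .$$

Thus $i\le\frac32\log_2(1/t)+O(1)$, which gives the first assertion.

By quadratic convergence, $\log_2(1/\|K_k\|)$ eventually grows by a factor of at least $3/2$ per iteration. Its sum over the large $k$ with $\|K_k\|>\varepsilon$ is therefore at most $3\log_2(1/\varepsilon)$. ∎

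REMARK 3.1. In Algorithm 2, the product of $A$ with an Arnoldi vector $v_j$ may be replaced by $(K(x_k+tQ_kv_j)-K_k)/t$, where $t=\|K_k\|$. For bounded $Q_k$ the error $e_j$ is $O(\omega(t))$. As in Brown [2], the process is then exact for $A+\sum_je_jv_j^T$, which is still $J(z)Q_k+O(\omega(t))$. The proofs use nothing else about $A$, so Theorems 3.3 and 3.4 remain valid. In the Lipschitz case, under (P1) or (P3), each late iteration then uses at most $2r+1$ values of $K$ and no derivatives. A difference Jacobian uses $n$ values.

## 4. Test problems

The following problems are analysed exactly. We report no floating-point experiments.

**Problem 4.1 (Oversolving).** Let

$$K(u,v)=\bigl(u/2,\ u^2+u^3v\bigr).$$

The solution set is the line $u=0$, and (2) and (3) hold along it. Take $v$ bounded and $u\ne0$ small. The vectors $K$ and $JK$ have slopes $2u+O(u^2)$ and $4u+O(u^2)$, so

$$\rho_1=(4+O(u))\|K\|^2 .$$

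The second GMRES iterate is the exact Newton step $(-u,\ 1/u+2v)$. Ordinary Newton–GMRES with $\eta_k\le C'\|K_k\|$ and $C'<4$ therefore takes a step whose length tends to infinity as $u\to0$.

Consider NINA with unit trial steps and with its breakdown tolerance set to zero, as in the proof of [17, Theorem 3.2]. Since $C<\frac12$, it computes this Newton step, rejects it as too long, and uses

$$-g=\bigl(-u/4+O(u^3),\ O(u^5)\bigr).$$

The unit step is accepted, because $9/16<1-\gamma/2$. Thus $u_{k+1}=\frac34u_k+O(u_k^3)$, and convergence is only linear.

Algorithm 2 under (P1) finds $s_2\le|u|^3$ and returns the first iterate, $-(2+O(u^2))K$. This gives $u_{k+1}=O(u_k^3)$.

**Problem 4.2 (The lower bound on the forcing terms).** Let $J^*$ be any nonzero singular matrix, $w$ a unit vector orthogonal to $R$, and $\beta>0$. Put

$$K(x)=J^*x+\beta\|J^*x\|^2w .$$

Then $S=\ker J^*$, and (2) holds at $0$. With $e=J^*x$ and $a=e+J^*d$, every step $d$ satisfies

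$$\|K(x)+J(x)d\|^2=\|a\|^2+\beta^2\bigl(2e^Ta-\|e\|^2\bigr)^2\ge\frac{\beta^2\|e\|^4}{1+4\beta^2\|e\|^2}.$$

If $C'<\beta$, no step at all meets the forcing term $C'\|K(x)\|$ at nonsolutions near $0$. For Lipschitz Jacobians, the order of the lower bound in (13) is therefore sharp for every such $J^*$, and its constant must depend on the problem.

**Problem 4.3 (Stagnation).** Suppose that $Q$ is not $\ell$-admissible for $J^*$, and let $K(x)=J^*x$. This map satisfies (2). Some nonzero $b\in R$ has $\rho_\ell=\|b\|$, and its small multiples occur as $-K(x)$ at points arbitrarily close to $0$. There GMRES($\ell$) never reduces the residual. Hence $\ell$-admissibility is the weakest condition on $J^*$ and $Q$ under which Theorem 3.2 holds for all maps satisfying (2).

Similarly, (3) cannot be omitted under (P1). For $K(u,v)=(v/2,0)$ we have $JK=0$, so Algorithm 2 always returns zero. With $d_k=-g_k$, Algorithm 1 gives $v_{k+1}=\frac34v_k$. Theorem 3.3 does apply to this problem under (P2) and (P3).

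## 5. Conclusions

The global and quadratic convergence established by Xiao and Chu extends to nonisolated solutions, provided that a local error bound holds, the Jacobian is locally Lipschitz, and the step is selected among the GMRES iterates. The Newton equation needs no regularization, and the rank need not be known. Preconditioning is required only when the zero eigenvalue of the limiting Jacobian is defective. Solutions without a local error bound, and the effect of rounding errors, remain outside this analysis.
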